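# Exact Sample Size Thresholds for Linked Component Analysis of Complete Factorial Designs

Claude

*Autonomous unpublished manuscript*

## Summary

Linked component analysis splits related data sets into mutually orthogonal common, partially shared and individual components. In a complete factorial design with $d$ factors and components of rank $r$, each data set has signal rank $2^dr$, and a method that first estimates each signal space separately needs that many samples per data set. We determine how many samples are needed by the best method. We use the Gaussian model with $n$ samples in every data set, where $n$ is fixed, the dimension $p$ grows, the noise variances are unknown, and the unknown ranks have a known bound $r$.

When the signal eigenvalues are $O(p)$ and grow faster than $p^{1/2}$, we find the smallest $n$ at which all ranks and scores can be estimated consistently. It depends on the design only through the number $m$ of two-level factors. It is $r+1$ if $m=0$. For $m\ge2$ it is $r+q$, where $q$ is the least positive integer with $q(q+1)>2+mr(r+1)/2$, and asking only for the ranks saves at most one sample. When the eigenvalues grow faster than $p$, we also find the exact threshold for the signal subspaces. The estimator that attains the thresholds requires nonconvex optimization.

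*Some key words:* Factorial design; High dimension, low sample size; Identifiability; Ledermann bound; Linked data; Lower bound.

## 1. Introduction

### 1.1. Background

Chen et al. (2021) introduced a model for independent data sets that measure the same features and share signal subspaces according to an experimental design. Their two-stage linked component analysis (2s-LCA) estimates the signal space of each data set by principal components and then divides these spaces into shared parts. Their theory concerns consistency for the subspaces and their ranks when the sample sizes grow in proportion to the dimension.

The first stage cannot recover a signal space whose dimension exceeds the sample size. The model itself is less restrictive, because a small data set can be interpreted through its inner products with the others. This paper asks how far the sample sizes can be reduced before every method fails.

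### 1.2. Motivating Example

The application of Chen et al. (2021) crosses two cellular systems with two sequencing technologies. The features are genes, and the two bulk data sets contain only 24 and 35 samples. Each data set carries a common component, one component for each factor, and an individual component. Each further crossed factor doubles the number of components in a data set. With components of rank two, four factors already give a signal rank of 32.

Such data suggest holding the sample size fixed while the dimension grows. The simulations of Chen et al. (2021) use signal eigenvalues proportional to the dimension, a scaling covered by our first theorem.

### 1.3. Existing Literature

Minimax rates for a subspace common to all data sets are studied by Yang & Ma (2025), Agterberg (2026) and Song et al. (2026). Yoon et al. (2026) estimate two spiked covariance matrices whose signal spaces partly coincide. Our question concerns many crossed components whose total rank may far exceed the size of a data set.

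Asymptotics with a fixed sample size were developed by Hall et al. (2005) and Jung & Marron (2009). Hellton & Thoresen (2017) explain why principal component scores remain informative in this setting when eigenvectors are inconsistent. From this literature we take the reduction to the Gram matrix of the samples.

That reduction produces a factor model in which samples play the role of variables. For unrestricted loadings, Ledermann (1937) bounded the number of factors by counting parameters. Below his bound, Shapiro (1985) proved generic local identifiability, and Bekker & ten Berge (1997) proved generic global identifiability. The latter theorem is the closest antecedent of ours, and we borrow its strategy of bounding the dimension of the parameters that admit a rival solution. Wilson & Worcester (1939) showed that uniqueness can fail at the bound itself.

For structured loadings, Stanton et al. (2024) treat common and channel-specific factors, which correspond to a one-way design. Drton et al. (2023) bound the dimension of sparse factor models and show that parameter counts can be wrong. Sturma et al. (2025) give sufficient graphical conditions for identifiability. Their matching criterion needs a variable that loads on a single factor, which a factorial design with all components present does not have; their extension applies the Bekker–ten Berge theorem locally. Cui & Xu (2026) study which combinations of block structure and orthogonality constraints are identifiable. To our knowledge, an exact sample size threshold for crossed designs has not been given.

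### 1.4. Our Contribution

Let the factors have $L_1,\ldots,L_d\ge2$ levels, let $m$ of these numbers equal two, and let $r\ge1$ bound the ranks. If $m=0$, put $n_1=r+1$. If $m\ge1$, put

$$n_1=r+\min\{q\in\mathbb Z:\ q\ge r,\ \ q(q+1)>2+mr(r+1)/2\}.\tag{1}$$

Also put

$$n_2=\max\Big\{\Big\lceil r\prod_{a=1}^d(1+1/L_a)\Big\rceil,\ 2r\,1(m\ge1)\Big\}.\tag{2}$$

Consider the Gaussian model of Section 2, with fixed $n$ and signal eigenvalues of order $\lambda$. If $\lambda/p^{1/2}\to\infty$ and $\lambda=O(p)$, Theorem 1 shows that the ranks and scores can all be estimated consistently exactly when $n\ge n_1$. If $\lambda/p\to\infty$, Theorem 2 shows that the subspaces can be estimated consistently exactly when $n\ge n_2$. Thus in a $2^d$ design the requirement $2^dr$ falls to order $r\sqrt d$ for ranks and scores, and to about $(3/2)^dr$ for subspaces, and no further.

Formula (1) has a simple interpretation. Suppose that a component is shared by exactly two data sets. Its scores can be multiplied by a matrix in one and by the inverse transpose in the other without changing inner products between the two, as in inter-battery factor analysis (Tucker, 1958). This leaves $r(r+1)/2$ unknowns on each edge of an $m$-dimensional cube. Each vertex has one unknown variance and supplies $q(q+1)/2$ equations, where $q=n-r$. We prove that this count governs global uniqueness when $q\ge r$, even with unknown ranks, that the other components cost no extra samples, and that equality in the count is never enough.

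Section 2 gives the model and the estimator, and Section 3 the theory. Section 4 tabulates the thresholds, and Section 5 describes their scope. The dimension counts and the counterexamples are in the Appendix.

## 2. Models

### 2.1. Model Formulation

Data sets are indexed by cells $x\in\mathcal X=\prod_a\{1,\ldots,L_a\}$. For $A\subseteq\{1,\ldots,d\}$, the set

$$[x]_A=\{y\in\mathcal X: y_a=x_a\text{ for all }a\notin A\}$$

is a *face* of *type* $A$. Each face $S$ has one component, of rank $r_S\in\{0,\ldots,r\}$, shared by the cells in $S$. We observe

$$Y_x=\lambda^{1/2}\sum_{S\ni x}V_SF_{Sx}^T+\sigma_xZ_x\in\mathbb R^{p\times n}\qquad(x\in\mathcal X).\tag{3}$$

The matrices $V_S\in\mathbb R^{p\times r_S}$ have orthonormal columns and are mutually orthogonal. The matrices $F_{Sx}\in\mathbb R^{n\times r_S}$ contain the scores, and $\lambda=\lambda_p$ is a known scale. For $d=2$ and $L_1=L_2=2$, this is the two-way model of Chen et al. (2021); other factorial designs are instances of their general model.

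Write $N=n|\mathcal X|$ and $R=\sum_Sr_S$. Stack the blocks $F_{Sx}$ into $F_S\in\mathbb R^{N\times r_S}$, with zero blocks for $x\notin S$. Concatenation gives $F\in\mathbb R^{N\times R}$, $V\in\mathbb R^{p\times R}$ and $Y\in\mathbb R^{p\times N}$, and the signal in $Y$ is $\lambda^{1/2}VF^T$. Any matrix with this pattern of zeros is called a *score matrix* with rank vector $(r_S)$, whether or not its blocks have full rank.

The scores of a component are defined only up to an orthogonal transformation. We therefore represent them by

$$H_S=F_SF_S^T,\qquad h(F)=(H_S)_S.$$

The matrix $H_S$ determines, up to rotation and reflection, the joint score plot of the data sets in $S$.

### 2.2. Model Estimation

For $t\in\mathbb R^{\mathcal X}$, let $\Delta(t)$ be the block diagonal matrix with blocks $t_xI_n$. Let $\Pi_0$ be the identity map, and let $\Pi_1$ replace each diagonal block of an $N\times N$ matrix by its trace-free part. The kernel of $\Pi_1$ consists of the matrices $\Delta(t)$. For $\nu\in\{0,1\}$, define

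$$\phi_\nu(F)=\Pi_\nu(FF^T)=\Pi_\nu\Big(\sum_SH_S\Big).$$

Fix a list of the types in which larger sets come first. The *profile* of a rank vector is the corresponding list of the totals $\sum_{S\text{ of type }A}r_S$. Profiles are compared lexicographically. All matrix norms are Frobenius norms.

**Algorithm 1.** Joint decomposition of the Gram matrix, given $\nu\in\{0,1\}$ and $\epsilon>0$.

*Result:* Estimated ranks, scores and subspaces.

1. Compute $\hat G=\lambda^{-1}\Pi_\nu(Y^TY)$.
2. For each rank vector with entries at most $r$, minimize $\|\hat G-\phi_\nu(F')\|$ over score matrices with $\|F'\|\le|\log\epsilon|$.
3. Among rank vectors whose minimum is at most $\epsilon^{1/2}$, choose one with least profile. Call it $(\hat r_S)$ and call its minimizer $\hat F$. If there is none, set all ranks to zero.
4. Return $(\hat r_S)$, $h(\hat F)$ and the column spaces of the blocks of $\hat V=\lambda^{-1/2}Y\hat F(\hat F^T\hat F)^+$, where $+$ denotes the Moore–Penrose inverse.

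## 3. Theoretical Properties

We make two assumptions.

*Assumption 1.* The design, $n$, the ranks and the variances $\sigma_x^2>0$ are fixed as $p\to\infty$. The rank bound $r$ is known.

*Assumption 2.* The rows of $F_{Sx}$ are $N(0,\Sigma_{Sx})$ with fixed positive definite covariance matrices, and the entries of $Z_x$ are $N(0,1)$. All these rows and entries are independent.

An estimator is consistent for the *ranks* if it finds all of them with probability tending to one. It is consistent for the *scores* if its estimate of the realized $h(F)$ has error tending to zero in probability. It is consistent for the *subspaces* if the same holds for the projections $V_SV_S^T$. Each property is required for all ranks at most $r$, all covariances and noise variances, and all sequences of loadings $V$. The last requirement amounts to uniformity in $V$.

"Almost every" refers to Lebesgue measure on the free entries of a matrix. We use the following standard facts about semialgebraic sets, which are the sets definable by polynomial inequalities and real quantifiers.

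**Lemma 1** (Bochnak et al., 1998, Ch. 2; van den Dries, 1998, Ch. 4).

(a) *For a semialgebraic $E\subseteq\mathbb R^k\times\mathbb R^l$, the set $X_j\subseteq\mathbb R^k$ over which the fibre of $E$ has dimension $j$ is semialgebraic. The part of $E$ over $X_j$ has dimension $\dim X_j+j$.*

(b) *Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ is null.*

(c) *A positive semialgebraic function $g$ on $[1,\infty)$ satisfies $g(b)\ge b^{-k}$ for some $k$ and all large $b$.*

The next two lemmas settle the algebraic problem, and Lemma 4 transfers the negative results to the statistical model. With $q=n-r$, say that condition $C_\nu$ holds if either $m=0$ and $q\ge1$, or

$$m\ge1,\qquad q\ge r,\qquad q(q+1)>2\nu+mr(r+1)/2.$$

Thus $C_1$ is equivalent to $n\ge n_1$.

**Lemma 2.** *Suppose that $C_\nu$ holds, and fix ranks $r_S\le r$. Almost every score matrix $F$ has the following property. If $F'$ has ranks $r'_S\le r$, has profile no greater than that of $F$, and satisfies $\phi_\nu(F')=\phi_\nu(F)$, then $r'_S=r_S$ for all $S$ and $h(F')=h(F)$.*

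*Proof.* We may assume that $F_{Sx}$ has full column rank whenever $x\in S$. We also exclude the null sets arising from the finitely many applications of Lemma A.3 below. Write $F'F'^T=FF^T+\Delta(t)$, where $t=0$ if $\nu=0$.

We prove two statements for each type $A$, by induction along the list:

- $r'_S=r_S$ for all faces of type $A$;
- $F'_{Sx}F_{Sy}'^T=F_{Sx}F_{Sy}^T$ for every face $S$, whenever $x$ and $y$ differ in exactly the factors in $A$.

Such a pair lies precisely in the faces $[x]_{A'}$ with $A'\supseteq A$.

*Larger faces.* Let $S$ have type $A'\supsetneq A$. By induction, $r_S'=r_S$. Call two cells of $S$ opposite if they differ in all factors of $A'$. The induction hypothesis for opposite cells shows that $F'_{Sx}$ and $F_{Sx}$ have the same column space. Hence $F'_{Sx}=F_{Sx}T_x$ with $T_x$ invertible, and

$$T_xT_y^T=I\quad\text{if }x,y\in S\text{ differ in more than }|A|\text{ factors}.\tag{4}$$

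Suppose that $|A'|\ge|A|+2$. If $x,x'\in S$ differ in one factor, apply (4) to each of them and a cell opposite to $x$. This gives $T_x=T_{x'}$. All the $T_x$ therefore equal one orthogonal matrix, and $H'_S=H_S$.

Suppose next that $A'=A\cup\{b\}$, and let $x,y\in S$ differ exactly in $A$. If $L_b\ge3$, change factor $b$ of $x$ to obtain $x'$. Some cell is opposite to both $x$ and $x'$, so $T_x=T_{x'}$. Since $x'$ is opposite to $y$, we get $T_xT_y^T=I$.

If $L_b=2$, let $x^b$ denote $x$ with factor $b$ switched. By (4),

$$T_xT_y^T=T_xT_{x^b}^{-1},\qquad T_{x^b}T_{y^b}^T=T_{x^b}T_x^{-1}.\tag{5}$$

These two matrices are inverses of each other.

*Reduction to a cube.* Start from any ordered pair that differs exactly in $A$. Switching two-level factors outside $A$, in both cells at once, generates a cube graph of degree at most $m$. A vertex $v=(x,y)$ carries the face $S_v=[x]_A$. The edge $e$ at $v$ in direction $b$ carries the face $S_e=[x]_{A\cup\{b\}}$. Let $\beta_{ev}=T_xT_y^T$, computed in $S_e$. Block $(x,y)$ of the Gram identity becomes

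$$F'_{S_vx}F_{S_vy}'^T=F_{S_vx}F_{S_vy}^T+\sum_{e\ni v}F_{S_ex}(I-\beta_{ev})F_{S_ey}^T+1(A=\emptyset)\,t_xI_n.\tag{6}$$

Different vertices involve different cells. By (5), this is the system in Lemma A.3, with $\kappa=1$ if $A=\emptyset$ and $\kappa=0$ otherwise.

Suppose that $\sum_vr'_{S_v}\le\sum_vr_{S_v}$. If $m\ge1$, Lemma A.3 shows that every $\beta_{ev}$ is $I$ and that the last term of (6) vanishes. If $m=0$, there are no edges. In that case, for $A=\emptyset$, equation (6) says that two singular positive semidefinite matrices differ by $t_xI_n$, which forces $t_x=0$. In either case the two products belonging to $S_v$ are equal. Hence $r'_{S_v}\ge r_{S_v}$, and so equality holds at every vertex.

It follows that every cube satisfies $\sum_vr'_{S_v}\ge\sum_vr_{S_v}$. The sets $\{S_v\}$ arising from cubes are the orbits of the switches, so they partition the faces of type $A$. The earlier entries of the two profiles agree, so the total of $r'_S$ over type $A$ is at most that of $r_S$. Every cube therefore has equal totals, and the preceding paragraph completes the induction. □

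Call two random score matrices $F,F'$ *$\nu$-confounded* if each has a Lebesgue density and $\phi_\nu(F)=\phi_\nu(F')$ almost surely.

**Lemma 3.**

(a) *If $n<n_1$, there is a $1$-confounded pair with all ranks equal to $r$ and $h(F)\ne h(F')$ almost surely.*

(b) *If $m\ge1$ and $n<2r$, there is a $0$-confounded pair with the same properties.*

(c) *If $m\ge2$ and $n\le n_1-2$, there is a $1$-confounded pair with different rank vectors, both bounded by $r$.*

The proof is in the Appendix. Now let $P_{F,s}$ be the law of $Y$ given scores $F$ and noise variances $s=(\sigma_x^2)$, when $V$ is a uniformly distributed orthonormal frame.

**Lemma 4.** *Suppose that $\lambda=O(p)$, and fix $b<\infty$. There is $c>0$ such that the following holds for all large $p$. If $F,F'$ have ranks at most $r$ and norms at most $b$, if $s,s'\in[1,2]^{\mathcal X}$, and if*

$$\lambda FF^T+p\Delta(s)=\lambda F'F'^T+p\Delta(s'),\tag{7}$$

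*then the total variation distance between $P_{F,s}$ and $P_{F',s'}$ is at most $1-c$.*

*Proof.* Both laws are invariant under orthogonal transformations of $\mathbb R^p$, so they have the same conditional law given $Y^TY$. To compute the law of $Y^TY$, we may take $V$ to consist of the first $R$ coordinate vectors. Then

$$p^{-1/2}\{Y^TY-\lambda FF^T-p\Delta(s)\}=p^{-1/2}\{W-p\Delta(s)\}+\xi,$$

where $W$ is Wishart with $p-R$ degrees of freedom and scale $\Delta(s)$. The independent term $\xi$ comes from the first $R$ rows, and is $O_P\{(\lambda/p)^{1/2}+p^{-1/2}\}=O_P(1)$ uniformly in $F$ and $s$.

By Stirling's formula, the density of the first term on the right converges to a nondegenerate Gaussian density, uniformly on bounded sets and in $s$. The density of the sum is therefore bounded below on the unit ball by a positive constant. By (7), the statistic on the left is the same for both laws. □

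**Theorem 1.** *Under model (3) and Assumptions 1 and 2, suppose that $\lambda/p^{1/2}\to\infty$ and $\lambda=O(p)$.*

(a) *If $n\ge n_1$, Algorithm 1 with $\nu=1$ and $\epsilon=p^{1/2}/\lambda$ is consistent for the ranks and the scores. Moreover, $\|h(\hat F)-h(F)\|=O_P(p^{1/2}/\lambda)$.*

(b) *If $n<n_1$, no estimator is consistent for the scores. This holds even when all ranks are known to equal $r$ and all score covariances are known to be identity matrices.*

(c) *If $m\ge2$ and $n\le n_1-2$, no estimator is consistent for the ranks.*

*Proof.* For (a), condition on an $F$ that has the property in Lemma 2, whose blocks have full rank, and at which the derivative of $\phi_\nu$ has maximal rank. This excludes only a null set. Uniformly in $V$,

$$Y^TY=\lambda FF^T+p\Delta(s)+O_P(\lambda^{1/2}+p^{1/2}).\tag{8}$$

Thus $\|\hat G-\phi_\nu(F)\|=O_P(\epsilon)$. With probability tending to one, $\hat F$ has profile no greater than that of $F$ and $\|\phi_\nu(\hat F)-\phi_\nu(F)\|\le2\epsilon^{1/2}$.

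Fix $\eta>0$. Consider the score matrices $F'$ of norm at most $b$, with ranks at most $r$ and profile no greater than that of $F$, that either have a different rank vector or satisfy $\|h(F')-h(F)\|\ge\eta$. Let $g(b)$ be the smaller of $1$ and the infimum of $\|\phi_\nu(F')-\phi_\nu(F)\|$ over this set. Compactness and Lemma 2 give $g(b)>0$. By Lemma 1(c), $g(|\log\epsilon|)>2\epsilon^{1/2}$ for small $\epsilon$. This proves consistency.

For the rate, write $\phi_\nu=L\circ h$ with $L$ linear. Near $F$, the map $h$ is a submersion onto the manifold $\mathcal H$ of positive semidefinite tuples with the given ranks and supports. By the constant rank theorem, each vector in the kernel of the derivative of $\phi_\nu$ is tangent to a curve on which $\phi_\nu$ is constant. By Lemma 2, $h$ is constant on that curve. Hence $L$ is injective on the tangent space of $\mathcal H$ at $h(F)$. With probability tending to one,

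$$\|h(\hat F)-h(F)\|\le C(F)\|\phi_\nu(\hat F)-\phi_\nu(F)\|\le2C(F)\|\hat G-\phi_\nu(F)\|,$$

where $C(F)<\infty$ and the last step uses the least squares property.

For (b), take the pair in Lemma 3(a) and write $FF^T-F'F'^T=\Delta(t)$. Condition on a suitable event of positive probability and multiply both matrices by a small constant. We may then assume that both are bounded, that $\|h(F)-h(F')\|>2\eta$ for a constant $\eta>0$, and that $|\lambda t_x/p|\le1/3$ for all $x$ and $p$. Both matrices still have densities.

Independently draw $s$ uniformly from $[4/3,5/3]^{\mathcal X}$, and put $s'=s+\lambda t/p$. Then (7) holds. Let $e_p(F,s)$ be the probability under $P_{F,s}$ that a given estimator misses $h(F)$ by more than $\eta$. Lemma 4 gives

$$e_p(F,s)+e_p(F',s')\ge c.\tag{9}$$

Suppose that the estimator is consistent, and put $\bar e_p(F)=\int_{[1,2]^{\mathcal X}}e_p(F,u)\,du$. By dominated convergence, $\bar e_p$ tends to zero in mean under the standard Gaussian law. Being bounded, it does so under every law with a density. But the expectation of the left side of (9) is at most $3^{|\mathcal X|}E\{\bar e_p(F)+\bar e_p(F')\}$, a contradiction.

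For (c), use Lemma 3(c) in the same argument, with $e_p$ the probability of reporting a wrong rank vector. □

**Theorem 2.** *Consider model (3) under Assumptions 1 and 2.*

(a) *If $n\ge n_2$ and $\lambda/p\to\infty$, Algorithm 1 with $\nu=0$ and $\epsilon=(p/\lambda)^{1/2}$ is consistent for the ranks, the scores and the subspaces.*

(b) *If $n<n_2$, no estimator is consistent for the subspaces, whatever the sequence $\lambda$. This holds even when all ranks are known to equal $r$ and all variances and covariances are known.*

*Proof.* The inequality $n\ge n_2$ implies $C_0$. This is immediate for $m\le1$, and for $m\ge2$ it follows from $q\ge r\{(3/2)^m-1\}>mr/2\ge r$. By (8), $\|\hat G-\phi_0(F)\|=O_P(\epsilon)$. The proof of Theorem 1(a) therefore gives consistency for the ranks and scores.

Give weight $1/(n|S|)$ to each free entry of $F_S$. Each column has total weight one, and each row has total weight at most $r\prod_a(1+1/L_a)/n\le1$. By Hall's theorem, the columns can be matched to distinct rows through free entries. Hence $F$ has full column rank almost surely.

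Score consistency provides block diagonal orthogonal matrices $O$ such that $\tilde F=\hat FO\to F$ in probability. Then

$$\hat VO=VF^T\tilde F(\tilde F^T\tilde F)^{-1}+O_P\{(p/\lambda)^{1/2}\}=V+o_P(1),$$

which proves (a).

For (b), we construct $(V,F)$ and $(V',F')$ with $VF^T=V'F'^T$. In each pair, the loadings will be uniform and independent of the scores, and the scores will have a density that does not depend on $p$. With the same noise, the pairs give identical data. As in the previous proof, a consistent estimator would approach both sets of projections. It is enough to make these differ by a positive amount that does not vanish with $p$.

If $n<r\prod_a(1+1/L_a)$, then $N<R$. Take $F'=F$ Gaussian and a unit vector $z$ with $Fz=0$. Let $u$ be a uniform unit vector orthogonal to $V$, and put $V'=V(I-zz^T)+uz^T$. Applying the projections to $u$ gives

$$\sum_S\|V_S'V_S'^T-V_SV_S^T\|^2\ge\|z\|^2=1.$$

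Otherwise $m\ge1$ and $n<2r$. Take the pair in Lemma 3(b). Since $FF^T=F'F'^T$, we have $F'=FO$ with $O$ orthogonal. Put $V'=VO$. The matrix $O$ is not block diagonal, because $h(F)\ne h(F')$. The two sets of projections thus differ by a positive amount that depends only on $O$. □

## 4. Numerical Comparison

Table 1 evaluates (1) and (2) for $r=2$, the component rank used by Chen et al. (2021).

*Table 1. Samples per data set when $r=2$. The last two columns refer to the signal strengths in Theorems 1 and 2, respectively.*

| Design | Separate first stage, $2^dr$ | Ranks and scores, $n_1$ | Subspaces, $n_2$ |
|---|---|---|---|
| $2$ | 4 | 4 | 4 |
| $2\times2$ | 8 | 5 | 5 |
| $2\times3$ | 8 | 4 | 4 |
| $3\times3$ | 8 | 3 | 4 |
| $2^4$ | 32 | 6 | 11 |
| $2^6$ | 128 | 7 | 23 |
| $2^{10}$ | 2048 | 8 | 116 |
| $3^{10}$ | 2048 | 3 | 36 |

For two data sets there is no saving. For the $2\times2$ design, five samples suffice and four do not. The $2^6$ design with $n=6$ gives equality in the parameter count. Its failure is established by Step 3 in the proof of Lemma 3.

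## 5. Discussion

Under the assumptions of Theorem 1, estimating each signal space separately costs exponentially many samples in the number of factors, whereas the exact requirement for ranks and scores grows at most as a square root. All of that growth comes from two-level factors. Adding a factor with three or more levels leaves $n_1$ unchanged.

The consistency in Theorem 1(a) extends to unequal sample sizes that are all at least $n_1$. One applies it to every balanced subsample, since any two samples belong to one of them.

The thresholds are worst-case over ranks bounded by $r$, and particular rank vectors may need fewer samples. For the ranks alone, with $m\ge2$, we have only shown that the threshold is $n_1-1$ or $n_1$. We have not bounded $C(F)$, so the results do not say how large $p$ must be in practice. Algorithm 1 also gives up the computational simplicity of 2s-LCA. Efficient algorithms near the thresholds, and exact thresholds for unbalanced or incomplete designs, are left open.

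## Appendix

### Technical Details

For $\kappa\in\{0,1\}$ and $0\le w\le q$, define

$$\gamma_\kappa(q,w)=\frac{2qw-w^2+\kappa w}{1+\kappa}.$$

This is increasing in each argument. For integer $w$, it is the dimension of the set of $q\times q$ matrices of rank $w$, taken to be general if $\kappa=0$ and symmetric if $\kappa=1$. Write $a_+=\max(a,0)$.

**Lemma A.1.** *Let $0\le k<n$ and $q=n-k$. Let $J$ be a square matrix of rank $k+\rho$, and put $w=\min(\rho_+/2,q)$. Let $M,\tilde M$ range over conformable matrices with $n$ rows.*

(a) *The set $\{(M,\tilde M):\operatorname{rank}(MJ\tilde M^T)\le k\}$ has codimension at least $\gamma_0(q,w)$.*

(b) *If $J$ is symmetric, $\{M:\operatorname{rank}(MJM^T)\le k\}$ has codimension at least $\gamma_1(q,w)$.*

(c) *If $J$ is symmetric and $t\ne0$, $\{M:\operatorname{rank}(MJM^T+tI_n)\le k\}$ has codimension at least $\gamma_1(q,q)$.*

*Proof.* In (a) and (b) we may assume $\rho>0$. After a linear change of variables and deletion of unused columns, $J$ is nonsingular. Matrices $M$ of rank at most $k$ have codimension $q\rho\ge2qw\ge\gamma_\kappa(q,w)$, so they may be ignored, and likewise for $\tilde M$.

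For (a), consider ranks $k+u$ and $k+\tilde u$, with $1\le u,\tilde u\le q$. Sylvester's inequality requires $u+\tilde u\le\rho$, so $u+\tilde u\le2w$. These two rank conditions have codimension $(q-u)(\rho-u)+(q-\tilde u)(\rho-\tilde u)$.

Locally, $M$ is parametrized by a submatrix $M_0$ of $k+u$ independent rows and the coefficients of the remaining rows, and similarly for $\tilde M$. The matrices $MJ\tilde M^T$ and $M_0J\tilde M_0^T$ have equal rank. The map $(M_0,\tilde M_0)\mapsto M_0J\tilde M_0^T$ is a submersion, so requiring rank at most $k$ adds codimension at least $u\tilde u$. With $z=w-u$ and $\tilde z=w-\tilde u$, the total is at least

$$(q-u)(2w-u)+(q-\tilde u)(2w-\tilde u)+u\tilde u=\gamma_0(q,w)+(q-w)(z+\tilde z)+z^2+z\tilde z+\tilde z^2.$$

Since $z+\tilde z\ge0$, this proves (a).

For (b), Sylvester's inequality gives $u\le w$, and $M_0\mapsto M_0JM_0^T$ is a submersion into the symmetric matrices. The codimension is at least

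$$(q-u)(2w-u)+u(u+1)/2=\gamma_1(q,w)+(q-w)z+z(3z-1)/2.$$

Here $z=0$ or $z\ge1/2$, which proves (b).

For (c), let $E$ be the set in question. Consider the pairs $(M,W)$ with $W$ positive definite and $\operatorname{rank}(MJM^T+tW)\le k$. Fixing $M$ shows that they have codimension at least $q(q+1)/2$. They are the image of $E\times\{W\succ0\}$ under the semialgebraic bijection $(M,W)\mapsto(W^{1/2}M,W)$, so $E$ has the same codimension. □

**Lemma A.2.** *Suppose that $m\ge1$, $q\ge r$ and $q(q+1)>mr(r+1)/2$. Let $\rho_1,\ldots,\rho_m\in\{0,\ldots,r\}$ be not all zero, and put $w=\min(\sum_j\rho_j/2,q)$. Then, for $\kappa=0,1$,*

$$\gamma_\kappa(q,w)>\frac12\sum_j\gamma_\kappa(r,\rho_j).$$

*Proof.* Since $1+1/q\le1+1/r$, the hypothesis also gives $q^2>mr^2/2$. Thus $\gamma_\kappa(q,q)>m\gamma_\kappa(r,r)/2$, which settles the case $w=q$.

Otherwise $\sum_j\rho_j=2w$ and $\sum_j\rho_j^2\ge4w^2/m$. It then suffices to show that $2(q-r)-w+2w/m>0$. This affine function of $w$ is nonnegative at zero. At $w=q$ it equals

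$$q(1+2/m)-2r\ge2q(2/m)^{1/2}-2r>0.$$

It is therefore positive on $(0,q]$. □

**Lemma A.3.** *Suppose that $m\ge1$ and $C_\nu$ holds. Take a finite graph of degree at most $m$, with integers $r_v,r_e\in\{0,\ldots,r\}$ on its vertices and edges. For $D_v,\tilde D_v\in\mathbb R^{n\times r_v}$ and $B_{ev},\tilde B_{ev}\in\mathbb R^{n\times r_e}$, put*

$$W_v=D_v\tilde D_v^T+\sum_{e\ni v}B_{ev}(I-\beta_{ev})\tilde B_{ev}^T+t_vI_n,$$

*where $\beta_{ev}\beta_{ev'}=I$ for $e=\{v,v'\}$. Consider two cases.*

- *Case $\kappa=0$: the matrices $D,\tilde D,B,\tilde B$ vary separately, and $t=0$.*
- *Case $\kappa=1$: $\tilde D=D$, $\tilde B=B$, the $\beta_{ev}$ are symmetric, and $t=0$ if $\nu=0$.*

*In each case, the following holds for almost every choice of the matrices $D,\tilde D,B,\tilde B$. If $(\beta,t)$ gives $\operatorname{rank}W_v\le r$ for all $v$ and $\sum_v\operatorname{rank}W_v\le\sum_vr_v$, then all $\beta_{ev}=I$ and $t=0$.*

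*Proof.* Write $\gamma=\gamma_\kappa$. Classify the solutions other than $(I,0)$ by the ranks $k_v$ of $W_v$, the support of $t$, and the ranks $\rho_e$ of $I-\beta_{ev}$. The last rank is the same at both ends of an edge. There are finitely many classes; fix one. Its parameters $(\beta,t)$ range over a set of dimension at most $\sum_vc_v$, where

$$c_v=\frac12\sum_{e\ni v}\gamma(r,\rho_e)+1(t_v\ne0).\tag{A1}$$

Put $\rho_v=\sum_{e\ni v}\rho_e$. Let $w_v=\min(\rho_v/2,q)$ if $t_v=0$, and $w_v=q$ otherwise. Lemma A.2 and $C_\nu$ give $\gamma(q,w_v)\ge c_v$, strictly unless $\rho_v=t_v=0$. Hence

$$\sum_v\gamma(q,w_v)>\sum_vc_v.\tag{A2}$$

Now fix $(\beta,t)$ and a vertex $v$. Write $j_v=k_v-r_v$ and $q'=n-k_v\ge q$. By Lemma A.1, the condition $\operatorname{rank}W_v\le k_v$ has codimension at least $\gamma(q',w')$. Here $w'=\min\{(\rho_v-j_v)_+/2,q'\}$ if $t_v=0$, and $w'=q'$ otherwise. We claim that

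$$\gamma(q',w')\ge\gamma(q,w_v)-\tau j_v,\qquad\tau=\frac{q+\kappa/2}{1+\kappa}.\tag{A3}$$

If $j_v\ge0$, then $w'\ge(w_v-j_v/2)_+$, and (A3) follows because $\gamma(q,\cdot)$ has slope at most $2\tau$. If $j_v=-j<0$, then $q'\ge q+j$ and $w'\ge w_v+j/2$. In this case (A3) follows from

$$\gamma(q+j,w_v+j/2)=\gamma(q,w_v)+\tau j+\frac{jw_v+3j^2/4}{1+\kappa}.$$

The conditions at different vertices involve disjoint variables, so their codimensions add. Since $\sum_vj_v\le0$, (A2) and (A3) show that the total exceeds the dimension of the parameter set. By Lemma 1, the matrices admitting a solution in this class form a null set. □

For the negative results, let $Q$ be an $m$-dimensional cube. Choose signs $\chi_x=\pm1$ that are opposite at adjacent vertices. Given $\bar B_{ex}\in\mathbb R^{q\times r}$, define the linear map

$$\Lambda(\delta,t)_x=\chi_x\sum_{e\ni x}\bar B_{ex}\delta_e\bar B_{ex}^T+t_xI_q\qquad(x\in Q),$$

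where the $\delta_e$ are symmetric $r\times r$ matrices. Its domain has dimension $2^m\{1+m\gamma_1(r,r)/2\}$. Its target, the tuples of symmetric $q\times q$ matrices, has dimension $2^m\gamma_1(q,q)$. A related question at a single vertex, concerning quadrics that contain generic subspaces, is studied by Carlini et al. (2012).

**Lemma A.4.** *If $m\ge2$, $q\ge1$ and $q(q+1)\le2+mr(r+1)/2$, then $\Lambda$ is onto for almost every $\bar B$.*

*Proof.* If $\Lambda$ is not onto, there is a tuple $(\Omega_x)$ of symmetric matrices, of total norm one, with

$$\operatorname{tr}\Omega_x=0,\qquad\bar B_{ex}^T\Omega_x\bar B_{ex}=\bar B_{ey}^T\Omega_y\bar B_{ey}\quad(e=\{x,y\}).$$

Fix the ranks $\omega_x$ of these matrices. The trace-free tuples of norm one with these ranks have dimension at most

$$\sum_{x:\omega_x>0}\{\gamma_1(q,\omega_x)-1\}-1.$$

Let $f(w)=\gamma_1\{r,\min(w,r)\}$, which is concave. For fixed $\Omega$, Lemma A.1(b) with $k=0$ shows that the equation on an edge has codimension at least

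$$f\{(\omega_x+\omega_y)/2\}\ge\{f(\omega_x)+f(\omega_y)\}/2.$$

Different edges involve disjoint variables. By Lemma 1, it remains to check that $mf(\omega)/2\ge\gamma_1(q,\omega)-1$ for $1\le\omega\le q$.

For $\omega\ge r$ this follows from the assumed bound on $q(q+1)$, and for $q\le r$ it follows from $m\ge2$. If $\omega<r<q$, then

$$\frac{\gamma_1(q,\omega)}{\gamma_1(r,\omega)}=\frac{2q+1-\omega}{2r+1-\omega}\le\frac{\gamma_1(q,r)}{\gamma_1(r,r)}\le\frac{\gamma_1(q,q)-1}{\gamma_1(r,r)}\le\frac m2.\qquad\square$$

### Proof of Lemma 3

For (a) and (b), set all ranks to $r$. It suffices to show that $h$ is not almost everywhere a Borel function of $\phi_\nu$. Indeed, we can then draw a Gaussian $F$, draw a conditionally independent copy $F'$ given $\phi_\nu(F)$, and condition on $h(F)\ne h(F')$.

We use the following *derivative criterion*: it is enough to find, at almost every $F$, a direction in which the derivative of $\phi_\nu$ vanishes and that of $h$ does not. Near a point of maximal rank, there are coordinates $(u,v)$ in which $\phi_\nu$ is an immersion of $u$ alone. If $h$ were almost everywhere a function of $\phi_\nu$, Fubini's theorem and continuity would make it independent of $v$, and no such direction could exist.

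Write $D_x=F_{\{x\}x}$ for the individual scores, and let the columns of $K_x$ be an orthonormal basis of $\ker D_x^T$. As $\dot D_x$ varies, the matrices $\dot D_xD_x^T+D_x\dot D_x^T$ are exactly the symmetric matrices $E$ with $K_x^TEK_x=0$. If $m=0$ and $n\le r$, they include $I_n$ for almost every $D_x$, which proves (a) in this case. From now on, $m\ge1$.

*Step 1: a family with fixed off-diagonal blocks.* Let $Q$ be a face whose type is the set of two-level factors. Its edges are themselves faces. For positive definite matrices $\beta_e$, put

$$F_{ex}=B_{ex}\beta_e^{\chi_x/2}\qquad(x\in e\subseteq Q).$$

Let $D=(D_x)_{x\in Q}$, and let $B$ comprise the $B_{ex}$ and all remaining score blocks. For fixed $\beta$, the map $(B,D)\mapsto F$ is a linear bijection. A statement true for almost every $F$ is therefore true, for almost every $B$, at almost every $(\beta,D)$.

For fixed $B$, only the diagonal blocks of $FF^T$ indexed by $Q$ vary. Thus $\phi_1(F)$ is in one-to-one correspondence with $\Phi_B(\beta,D)$, the tuple of trace-free parts of

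$$D_xD_x^T+\sum_{e\ni x}B_{ex}\beta_e^{\chi_x}B_{ex}^T\qquad(x\in Q).$$

Differentiate at $\beta=I$, and put $\bar B_{ex}=K_x^TB_{ex}$. The description of the variations of $D_xD_x^T$ gives two facts.

- The map $\Phi_B$ is a submersion at $(I,D)$ if $\Lambda$ is onto.
- If $\Lambda(\delta,t)=0$, then $\dot\beta=\delta$ and a suitable $\dot D$ give a direction in which the derivative of $\phi_1$ vanishes. If $t=0$, that of $\phi_0$ vanishes too.

In the second case, the derivative of $H_e$ has diagonal blocks $\chi_xB_{ex}\delta_eB_{ex}^T$.

*Step 2: failure of local uniqueness.* Suppose that $n<2r$. Choose one edge $e=\{x,y\}$, and set $t$ and all other edge variables to zero. If $n\le r$, take $\delta_e=I$. Otherwise $\bar B_{ex}$ and $\bar B_{ey}$ have $n-r<r$ rows, so they have nonzero null vectors $a$ and $b$; take $\delta_e=ab^T+ba^T$. In both cases $\Lambda(\delta,0)=0$ and $B_{ex}\delta_eB_{ex}^T\ne0$ for almost every $F$. This proves (b), and also (a) when $n<2r$.

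For the rest of (a), we have $q=n-r\ge r$ and $q(q+1)\le2+mr(r+1)/2$. Any nonzero element of $\ker\Lambda$ has $\delta\ne0$, so the derivative criterion applies if $\Lambda$ is never injective. We may therefore assume that

$$q(q+1)=2+mr(r+1)/2\tag{A4}$$

and that $\det\Lambda$ is a nonzero polynomial in $\bar B$.

*Step 3: two solutions at equality.* Fix a vertex $o$ with $\chi_o=1$, and let

$$\mathcal K=\{(\delta,t):t_o=0,\ \Lambda(\delta,t)_x=0\text{ for all }x\ne o\}.$$

This space does not depend on the matrices $\bar B_{eo}$. By (A4), its dimension is at least $m\gamma_1(r,r)/2$.

We claim that, for almost every $\bar B$, it contains an element with $\delta_e$ nonsingular for all $e\ni o$. Classify its elements by the ranks $\rho_e$ of $\delta_e$ and the support of $t$, and define $c_x$ by (A1) with $\kappa=1$. The parameters in a class have dimension at most $\sum_xc_x$. For $x\ne o$, the equation $\Lambda_x=0$ has codimension at least $c_x$ in the matrices $\bar B_{ex}$. This follows from Lemmas A.1(b) and A.2 if $t_x=0$, and from Lemma A.1(c) and (A4) otherwise.

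By Lemma 1(a), for almost every $\bar B$ the part of $\mathcal K$ in this class has dimension at most $c_o$. If $\rho_e<r$ for some $e\ni o$, then $c_o<m\gamma_1(r,r)/2$. Such classes cannot cover $\mathcal K$, which proves the claim.

Fix the matrices $\bar B_{ex}$, $x\ne o$, so that the claim holds and $\det\Lambda$ is still a nonzero polynomial in the others. Take an element as in the claim, and let $J$ be the nonsingular block diagonal matrix with blocks $\delta_e$, $e\ni o$. By (A4), $q\ge2$, and the order of $J$ is

$$mr=\frac{2(q-1)(q+2)}{r+1}>2q-2.$$

After a change of sign if necessary, $J$ has at least $q$ positive eigenvalues. Hence $P=\sum_{e\ni o}\bar B_{eo}\delta_e\bar B_{eo}^T$ is positive definite on a nonempty open set of choices of the $\bar B_{eo}$. Fix one with $\det\Lambda\ne0$.

For a symmetric matrix $E$, let $\ell(E)$ be the coordinate $t_o$ of the solution of $\Lambda_o=E$ and $\Lambda_x=0$ for $x\ne o$. The functional $\ell$ is linear, with $\ell(I)=1$ and $\ell(P)=0$. Since $P$ is positive definite, there is a unit vector $z$ with $\ell(zz^T)<0$.

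Now consider

$$\Psi(\beta,t)_x=\sum_{e\ni x}\bar B_{ex}(\beta_e^{\chi_x}-I)\bar B_{ex}^T+t_xI_q.$$

Its derivative at $(I,0)$ is $\Lambda$. For small $\alpha>0$, the inverse function theorem gives $(\beta,t)$ near $(I,0)$ with $\Psi_o=-\alpha zz^T$ and $\Psi_x=0$ elsewhere. Moreover,

$$t_o=-\alpha\ell(zz^T)+O(\alpha^2)>0.$$

Split $\mathbb R^n=\mathbb R^r\oplus\mathbb R^q$. Let $B^0_{ex}$ have upper block zero and lower block $\bar B_{ex}$, and choose the remaining blocks of $B^0$ arbitrarily. Choose $D$ and $D'$ so that

$$D_xD_x^T=\operatorname{diag}(I_r,0),\qquad D_x'D_x'^T=\operatorname{diag}\{(1-t_x)I_r,0\}\qquad(x\ne o),$$

$$D_oD_o^T=\operatorname{diag}(t_o,I_{r-1},0),\qquad D_o'D_o'^T=\operatorname{diag}\{0,(1-t_o)I_{r-1},\alpha zz^T\}.$$

All these matrices are positive semidefinite of rank $r$. By construction,

$$D_x'D_x'^T+\sum_{e\ni x}B^0_{ex}\beta_e^{\chi_x}(B^0_{ex})^T+t_xI_n=D_xD_x^T+\sum_{e\ni x}B^0_{ex}(B^0_{ex})^T.$$

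Thus $\Phi_{B^0}(\beta,D')=\Phi_{B^0}(I,D)$, while the individual components at $o$ differ. Also, $\Phi_{B^0}$ is a submersion at $(I,D)$.

It remains to show that this ambiguity has positive measure. The implicit function theorem and continuity give neighbourhoods $U$ of $(I,D)$ and $U'$ of $(\beta,D')$ on which $H_{\{o\}}$ takes disjoint sets of values, and such that, for all $B$ near $B^0$,

$$\Phi_B\text{ is a submersion on }U,\qquad\Phi_B(U')\subseteq\Phi_B(U).$$

Each such $\Phi_B$ is analytic on a connected domain. It is therefore a submersion almost everywhere, and inverse images of null sets are null.

Suppose that $h$ were almost everywhere a function of $\phi_1$, and fix a typical $B$ near $B^0$. At almost every point of $\Phi_B(U)$, that function would return a value of $H_{\{o\}}$ attained on $U$. It would then be wrong at almost every point of $U'$. This contradiction completes (a).

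*Step 4: different ranks.* For (c), compare the rank vector that is identically $r$ with the one in which the individual ranks on $Q$ are lowered to $r-1$. Fix full-rank matrices $D_x$ with $r-1$ columns. The kernels of their transposes have dimension $q'=(n-r+1)_+<n_1-r$.

For $m\ge2$, the last inequality in (1) implies $q>r$ for any positive integer $q$. It must therefore fail at $q'$. By Lemma A.4, or trivially if $q'=0$, the map $\Phi_B$ is a submersion at $(I,D)$ for almost every $B$. If a zero column is appended to each $D_x$, the map for individual rank $r$ is also a submersion there, with the same value.

Consequently, for almost every $B$, both parametrizations give positive measure to every non-null subset of some common open set. By Step 1, no Borel set can contain $\phi_1(F)$ for almost every $F$ of the first kind and exclude it for almost every $F$ of the second kind. The two laws of $\phi_1$ under Gaussian scores are thus not mutually singular. Draw a value from their normalized common part, and draw $F$ and $F'$ from the two conditional laws given that value. This is the required pair. □

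## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Bekker, P. A. & ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications* 264, 255–263.

Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Carlini, E., Catalisano, M. V. & Geramita, A. V. (2012). Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra* 362, 70–83.

Chen, H., Caffo, B., Stein-O'Brien, G., Liu, J., Langmead, B., Colantuoni, C. & Xiao, L. (2021). Two-stage linked component analysis for joint decomposition of multiple biologically related data sets. bioRxiv 2021.03.22.435728.

Cui, C. & Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Drton, M., Grosdos, A., Portakal, I. & Sturma, N. (2023). Algebraic sparse factor analysis. arXiv:2312.14762.

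Hall, P., Marron, J. S. & Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B* 67, 427–444.

Hellton, K. H. & Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? *Scandinavian Journal of Statistics* 44, 581–597.

Jung, S. & Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *The Annals of Statistics* 37, 4104–4130.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. *Linear Algebra and its Applications* 70, 1–7.

Song, X., Yang, Y. & Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

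Stanton, G., Ramírez, D., Santamaria, I., Scharf, L. & Wang, H. (2024). Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896.

Sturma, N., Kranzlmüller, M., Portakal, I. & Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Tucker, L. R. (1958). An inter-battery method of factor analysis. *Psychometrika* 23, 111–136.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilson, E. B. & Worcester, J. (1939). The resolution of six tests into three general factors. *Proceedings of the National Academy of Sciences* 25, 73–77.

Yang, Y. & Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yoon, C., Kim, M., Jung, S. & Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.
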